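# Noisy Power Iteration, Closed Walks, and Differentially Private Cut Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sanitizer for cut queries publishes one differentially private summary of a graph, without seeing the queries. For fixed relative error, the sanitizers of Blocki et al. and of Upadhyay answer $k$ non-adaptive queries on sets of size $s$ with additive error growing like $s\sqrt{\log k}/\varepsilon$. We give an $(\varepsilon,\delta)$-differentially private sanitizer for weighted graphs that, in the same setting, has additive error
$$O\Big(\big(s\,(\log\log(k/\delta))^2+\log^{O(1)}(k/\delta)\big)/\varepsilon\Big).$$
If the weights lie in $[0,1]$, $\varepsilon$ is fixed, and $\log(k/\delta)=n^{o(1)}$, its expected running time is $n^{2+o(1)}$. When $k$ and $1/\delta$ are polynomial in $n$, the additive error is $O(n(\log\log n)^2/\varepsilon)$ for sets of any size. This is below the $\Theta(n\log n/\varepsilon)$ that Liu and Meng proved optimal for synthetic graphs preserving all cuts at once.

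We also prove that every sanitizer for weighted graphs needs additive error $\Omega(s\log\log k/\varepsilon)$ when $\log k\le s$ and $\delta\le\varepsilon/s$. A sanitizer that publishes a nonnegative synthetic graph needs $\Omega(s\log s/\varepsilon)$ even for one query, when $\delta\le\varepsilon/s^2$.

**Keywords.** Differential privacy, Cut queries, Power iteration, Spectral filters, Lower bounds.

## 1 Introduction

Suppose that a curator holds a sensitive graph and publishes a private summary of it once. Later, analysts use the summary to estimate the weight $\Phi(S)$ of the edges that leave a set $S$. Blocki, Blum, Datta, and Sheffet [3] (BBDS) measured utility one query at a time: for each $S$, the error should be at most $\eta\Phi(S)+\tau$ with probability $1-\nu$. Taking $\nu=1/(10k)$ serves any $k$ queries that are chosen independently of the curator's coins.

Upadhyay [19] added efficiency as a design goal. The main theorem of that paper (Theorem 9) states running time $n^{2+o(1)}$ and, for fixed $\eta$, additive error $O(s\log(1/(\nu\delta))/\varepsilon)$ on sets of size $s$. Its comparison table lists $O(s\sqrt{\log k}/\varepsilon)$ for $k$ queries. We ask how fast the error per vertex has to grow with $k$.

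**Motivation of our Problem.** In a sparse graph, a set of size $s$ may have only slightly more than $s$ outgoing edges. The error per vertex therefore decides whether an answer is informative. The usual way to escape the dependence on $k$ is to preserve all cuts at once in a synthetic graph. This costs $\Theta(n\log n/\varepsilon)$ [16], which is worse than $s\sqrt{\log k}/\varepsilon$ for polynomially many queries. We show that on sets of at least polylogarithmic size, one can do exponentially better per vertex than either approach.

**Our Contributions.** Let $q=\Theta(\eta^{-1}\log(1/(\nu\delta)))$.

1. We give an $(\varepsilon,\delta)$-differentially private sanitizer for arbitrary nonnegative weights with
$$\tau=O\big((\eta^{-16}s\log^2q+q^{O(1)})/\varepsilon\big)$$
(Theorem 2). For weights in $[0,1]$, its expected running time is $n^2(q\varepsilon^{-1}\log n)^{O(1)}$.
2. We show that answering $k$ queries of size at most $s$ on weighted graphs requires $\tau=\Omega(s\log\log k/\varepsilon)$, provided $\log k\le s$ and $\delta\le\varepsilon/s$ (Theorem 3).
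3. We show that the first result cannot be attained by a nonnegative synthetic graph. Such a release requires $\tau=\Omega(s\log s/\varepsilon)$ already for $\nu=1/100$, provided $\delta\le\varepsilon/s^2$ (Theorem 4).

For example, fix $\eta$ and $\varepsilon$, and let $k=1/\delta=n^{10}$. Once $s$ exceeds a fixed power of $\log n$, the error per vertex drops from about $\sqrt{\log n}$ to $O((\log\log n)^2)$, and it cannot be $o(\log\log n)$.

The upper and lower bounds do not match exactly. We also claim no improvement for sets smaller than $q^{O(1)}$, or for queries chosen after seeing the release. Our constants, including the exponent of $q$, are large, so the result is asymptotic.

**Overview of our Techniques.** Degrees are cheap to release, so the task is to estimate the weight inside $S$. Independent noise on all pairs gives error $s\sqrt{\log(1/\nu)}$. There are two situations in which the noise is much smaller. If the edges lie in a public set containing a $1/\mathrm{poly}(q)$ fraction of the pairs in $S$, only those pairs need noise. If instead the large eigenvalues have delocalized eigenvectors, then the corresponding part of the matrix has tiny sensitivity. Up to a small remainder, we split a graph into pieces of these two kinds.

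The split uses a noisy power iteration of length $K=O(\log q)$, whose values are kept bounded by $\tanh$. Pairs with strongly correlated values are *covered* and released directly. The analysis rests on the Jacobian of the iteration. Its diagonal is a nonnegative sum over closed walks, and integration by parts bounds each diagonal entry by one in expectation. A vertex can suppress these walks only by saturating $\tanh$, and saturation causes its edges to be covered. The uncovered graph therefore has little closed-walk weight at $S$, which is the delocalization we need. We use $O_\eta(\log q)$ runs of length $K$, and this accounts for the factor $\log^2q$.

The process can fail at a few vertices, and we cannot afford to identify them. A convex program, whose solution is never published, damps these vertices and makes the sensitivity small on every input. Passing to cores turns the error into a relative one. Finally, a resolvent identity reduces arbitrary graphs to graphs of degree $q^{O(1)}$.

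**Related Work.** Differential privacy is due to Dwork et al. [8]. Purely additive error for cuts was studied in [14, 11, 17]. With relative error, the polynomial-time additive error for all cuts fell to $n^{5/4+o(1)}$ [1], to $n^{13/12+o(1)}$ for unweighted graphs [12], to $O(n\log^7n)$ [10], and finally to the optimal $O(n\log n)$ [16]. A curator who knows the queries beforehand can achieve much smaller error [13], but that is a different model.

The closest technique is the cubic-score cover of Fan et al. [12]. They publish a set of pairs so that the remaining graph has few closed walks of length four, and hence a stable fourth power. We borrow this architecture. Our construction of the cover, its Jacobian analysis, and the damping program are different.

We also use several other known ideas. Private power iteration and the role of coherence appear in [15, 6]. Peeling with noisy thresholds comes from [5], and is applied to cuts in [16]. Gaussian sketches of a Laplacian come from BBDS, and the sampling of Schur complements by random walks appears in [7]. Our hard instances are the hidden-endpoint graphs used for all cuts in [16], with left degree one.

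**Organization of the paper.** Section 2 collects definitions and tools. Section 3 treats graphs of small degree, and Section 4 treats arbitrary graphs. Section 5 proves the lower bounds, and Section 6 lists open problems.

## 2 Preliminaries, Notations, and Basic Definitions

### 2.1 Privacy and Utility

A graph $G$ on the public vertex set $V=[n]$ is a symmetric nonnegative matrix with zero diagonal. Its Laplacian is $L_G=\mathrm{diag}(\deg_G)-G$, and $\Phi_G(S)=\chi_S^TL_G\chi_S$. Put $\mathrm{dist}(G,G')=\sum_{u<v}|G_{uv}-G'_{uv}|$. Two graphs are *neighboring* if their distance is at most one.

**Definition 1.** Random variables $X,X'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[X\in O]\le e^\varepsilon\Pr[X'\in O]+\delta$ for every event $O$, and symmetrically. A sanitizer is $(\varepsilon,\delta)$-DP if its outputs on neighboring graphs are $(\varepsilon,\delta)$-indistinguishable.

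**Definition 2.** Let $\mathcal K(S,G)$ be the answer to $S$, a function of $S$ and the release. A sanitizer gives an *$(\eta,\tau,\nu)$-approximation* if, for every $G$ and every nonempty $S$,
$$\Pr\big[|\mathcal K(S,G)-\Phi_G(S)|\le\eta\Phi_G(S)+\tau\big]\ge1-\nu .$$
Here $\tau$ may depend on $s=|S|$. The empty set is answered by $0$.

We use the following standard facts [9]. Privacy parameters add under adaptive composition. Adding independent $\mathrm{Lap}(b)$ noise to a vector of $\ell_1$-sensitivity $\Delta$ costs $(\Delta/b,0)$. Adding independent $\mathcal N(0,\sigma^2)$ noise to a vector of $\ell_2$-sensitivity $\Delta$ costs $(\varepsilon',\delta')$ if $\varepsilon'<1$ and $\sigma>\Delta\sqrt{2\log(1.25/\delta')}/\varepsilon'$. If two random inputs can be coupled so that the required closeness fails with probability at most $\delta''$, the additional cost is $(0,\delta'')$.

Running times count real arithmetic, elementary functions, and samples from standard distributions at unit cost.

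### 2.2 Linear Algebra

We write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm, and $|M|_1$ for the sum of the absolute values of the entries. Vectors are identified with diagonal matrices when convenient. If $D$ is diagonal and positive with $D_u\ge\deg_G(u)$, then $D\pm G\succeq0$, so $\|D^{-1/2}GD^{-1/2}\|\le1$.

We need two facts about a function $f$ of symmetric matrices [2]. If $f$ is $\ell$-Lipschitz on an interval containing both spectra, then $\|f(M)-f(M')\|_F\le\ell\|M-M'\|_F$. If $f$ and the path $M(t)$ are $C^1$, the *Daleckii–Krein formula* applies. In an eigenbasis of $M(t)$ with eigenvalues $\mu_i$, the derivative of $f(M(t))$ has entries
$$\frac{f(\mu_i)-f(\mu_j)}{\mu_i-\mu_j}\,\dot M_{ij},$$
where the quotient means $f'(\mu_i)$ if $\mu_i=\mu_j$.

### 2.3 Concentration

**Fact 1** [4]. There is an absolute constant $c$ such that every $\ell$-Lipschitz function $f$ (in the Euclidean norm) of independent $\mathrm{Lap}(1)$ variables satisfies $\Pr[|f-\mathbb Ef|>c\ell a]\le e^{-a}$ for $a\ge1$.

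**Fact 2.** Let $X$ have mean $\mu$, and be either Poisson or a sum of independent $[0,1]$-valued variables. For $0<\alpha\le1$, we have $\Pr[|X-\mu|>\alpha\mu+a/\alpha]\le2e^{-a}$.

This follows from $\mathbb Ee^{\pm\alpha(X-\mu)}\le e^{\alpha^2\mu}$.

**Fact 3.** A chi-squared variable $X$ with $p$ degrees of freedom satisfies $\Pr[|X/p-1|>\alpha]\le2e^{-\alpha^2p/8}$ for $0<\alpha<1$. If $\Gamma$ is a standard Gaussian matrix with $p$ columns and $M$ is fixed, then $\|M\Gamma\|_F\le\|M\|_F(\sqrt p+\sqrt{2a})$ with probability at least $1-e^{-a}$.

### 2.4 Parameters

Let $0<\varepsilon\le1$ and $0<\eta,\delta,\nu\le1/2$. For a sufficiently large absolute constant $c_0$, set
$$q=\lceil c_0\eta^{-1}\log(1/(\nu\delta))\rceil,\qquad\gamma=\eta/10,\qquad\beta=\lceil e^{16}\gamma^{-4}\rceil,\qquad\kappa=q^6 .$$
Let $K$ be the least even integer with $\gamma^K\le q^{-64}$, and set
$$r=\lceil64\beta^2\log q\rceil,\quad\lambda=200\beta^2rK,\quad\lambda_i=2^i\lambda,\quad m=\lceil\log_2(3\kappa)\rceil,\quad b=100(m+1).$$
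The symbol $Q$ denotes a power of $q$ with an absolute exponent, which may change between occurrences. We have
$$K,m=O(\log q),\quad\beta\le q^4,\quad\gamma^{-K}\le q^{66},\quad\beta^K\le Q,\quad\lambda=O(\eta^{-16}\log^2q),\quad\lambda\le q^{17}.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Qe^{-q}$. We may intersect $Q$ such events. By the choice of $c_0$, the resulting failure probabilities are at most $\min\{\nu,\delta/2\}$.

In all utility proofs, $S$ is a fixed set of size $s\ge1$, and $\chi=\chi_S$.

## 3 Sanitizer for Graphs of Small Degree

Call a graph *light* if all its degrees are at most $3\kappa$. Call two light graphs $H,H'$ *close* if $\mathrm{dist}(H,H')\le5\varepsilon$. For close graphs we write $\Delta_u=\sum_v|H_{uv}-H'_{uv}|$, so that $\sum_u\Delta_u\le10\varepsilon$.

The basic sanitizer is given in Figure 1. It maintains a set of *live* pairs, and $A$ always denotes $H$ restricted to the currently live pairs.

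---

**Input.** A light graph $H$. Initially, all pairs of distinct vertices are live.

For each *level* $i=m,m-1,\dots,0$:

1. Let $A_i$ be the current $A$, and let $D$ be diagonal with $D_u=\deg_{A_i}(u)+\lambda_i$.
2. *(Cover.)* Repeat the following *epoch* $\beta$ times. Put $P=D^{-1}A$, and perform $r$ independent *runs* of
$$a_0=\xi_0,\qquad a_j=\beta P\tanh(a_{j-1})+\xi_j\quad(1\le j\le K),$$
where the $\xi_j\in\mathbb R^n$ have independent $\mathrm{Lap}(1)$ entries. Let $c_j(u,v)$ be the average of $\mathrm{sgn}(a_j(u))\tanh(a_{j-1}(v))$ over these runs. A live pair $\{u,v\}$ is *covered* if $\max\{c_j(u,v),c_j(v,u)\}\ge1/\beta$ for some $j$. Covered pairs cease to be live.
3. *(Core.)* Draw independent $\zeta_u\sim\mathrm{Lap}(b)$. Starting with $U=V$, remove any $u\in U$ with $\sum_{v\in U}A_{uv}<\gamma D_u+\zeta_u$, until no such vertex remains. Put $C_i=A[U]$. Pairs inside $U$ cease to be live.
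4. *(Filter.)* Compute the matrix $Z_i$ defined from $C_i$ and $D$ in Section 3.3, to Frobenius error $\varepsilon q^{-4}$.

Let $\tilde d$ be $\deg_H$ with independent $\mathrm{Lap}(75)$ noise. Let $\tilde H$ be $H$ restricted to the covered pairs, with independent $\mathrm{Lap}(75)$ noise on each covered pair. Let $\Xi$ have independent $\mathcal N(0,1/q)$ entries.

**Output.** $\tilde L_H=\mathrm{diag}(\tilde d)-\tilde H-\big(\sum_iZ_i+\Xi\big)$.

**Fig. 1.** The Basic Sanitizer

---

**Theorem 1.** *The outputs of Figure 1 on close graphs are $(4\varepsilon/5,\delta/4)$-indistinguishable. For every light $H$ and every $S$, w.o.p.,*
$$|\chi^T\tilde L_H\chi-\Phi_H(S)|\le8\gamma\,\Phi_H(S)+O(\eta^{-16}s\log^2q)+Q .$$
*The running time is at most $Q\,n(n+|E(H)|)\log(n/\varepsilon)$.*

We analyze the cover, the cores, and the filter in turn, and then prove the theorem.

### 3.1 The Cover

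For a run, put $\Theta_j=\mathrm{diag}(\mathrm{sech}^2a_j)$.

**Lemma 1.** *Condition on everything before an epoch. Any product of copies of $P$ and of diagonal matrices with entries in $[0,1]$ has norm at most $2\sqrt\kappa$. Each $a_j$ is an odd, $Q$-Lipschitz function of the noise of its run.*

*Proof.* Conjugation by $D^{1/2}$ fixes diagonal matrices and turns $P$ into $D^{-1/2}AD^{-1/2}$, which has norm at most one. The entries of $D$ are within a factor $4\kappa$ of each other, so the first claim follows. For $j'<j$, the Jacobian of $a_j$ with respect to $\xi_{j'}$ is $\beta P\Theta_{j-1}\cdots\beta P\Theta_{j'}$. It has norm at most $2\sqrt\kappa\beta^K\le Q$. Oddness follows from that of $\tanh$. ∎

The next lemma is the central step of the paper.

**Lemma 2.** *Fix a level, and let $P_*$ be $D^{-1}A$ at the end of Step 2. Then, w.o.p.,*
$$\sum_{u\in S}(P_*^K)_{uu}\le\gamma^{4K}(3s+Q).$$

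*Proof.* Condition on the earlier levels. Let $\Omega$ be the set of sequences $\omega=(u_0,\dots,u_K)$ with $u_0=u_K\in S$, and write $P(\omega)=\prod_{j=1}^KP_{u_ju_{j-1}}$. We must bound $\sum_{\omega\in\Omega}P_*(\omega)$.

*The Jacobian has a small diagonal.* For one run, the chain rule gives
$$J:=\sum_{u\in S}\frac{\partial\tanh a_K(u)}{\partial\xi_0(u)}=\mathsf{Tr}\big(\mathrm{diag}(\chi)\,\Theta_K\,\beta P\,\Theta_{K-1}\cdots\beta P\,\Theta_0\big)=\beta^K\sum_{\omega\in\Omega}P(\omega)\prod_{j=0}^K\mathrm{sech}^2a_j(u_j).\tag{1}$$
Condition on the earlier epochs, so that $P$ is fixed. Integration by parts against the Laplace density gives
$$\mathbb E\,\frac{\partial\tanh a_K(u)}{\partial\xi_0(u)}=\mathbb E\big[\mathrm{sgn}(\xi_0(u))\tanh a_K(u)\big]\le1 .$$
Hence $\mathbb EJ\le s$.

Now differentiate the trace in (1) along a unit direction in the noise. Since $\mathrm{sech}^2$ is $1$-Lipschitz, Lemma 1 gives $\|\dot\Theta_j\|_F\le Q$. Each of the $K+1$ resulting terms has the form $\mathsf{Tr}(\mathrm{diag}(\chi)M\dot\Theta_jM')$ with $\|M\|,\|M'\|\le Q$, so it has absolute value at most $Q\sqrt s$. By Fact 1, w.o.p. every run of the level satisfies
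$$J\le s+Q\sqrt s\le2s+Q.\tag{2}$$

*Saturation is limited.* Fix a vertex $u$, an index $j\ge1$, and an epoch. Let $\mu(u)$ be the sum of $P_{uv}$ over the pairs $\{u,v\}$ covered in this epoch. Multiply the recursion for $a_j(u)$ by $\mathrm{sgn}(a_j(u))$, and average over the runs of the epoch. Since the rows of $P$ sum to at most one,
$$\mathrm{avg}\,|a_j(u)|\le\beta\sum_vP_{uv}c_j(u,v)+\mathrm{avg}\,|\xi_j(u)|\le1+\beta\mu(u)+\mathrm{avg}\,|\xi_j(u)| .$$
The matrix $D$ is fixed throughout the level, and no pair is covered twice. Thus the values $\mu(u)$ sum to at most one over the $\beta$ epochs. Denoting the average over all $\beta r$ runs by a bar, we obtain
$$\overline{|a_j(u)|}\le2+\overline{|\xi_j(u)|}.\tag{3}$$
This also holds for $j=0$.

Call $(u,j)$ *noisy* if $\overline{|\xi_j(u)|}>2$. Call $\omega$ *quiet* if no $(u_j,j)$ is noisy. We have $\mathrm{sech}^2a\ge e^{-2|a|}$. So, for quiet $\omega$, Jensen's inequality and (3) give
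$$\overline{\textstyle\prod_j\mathrm{sech}^2a_j(u_j)}\ \ge\ \exp\Big(-2\sum_j\overline{|a_j(u_j)|}\Big)\ \ge\ e^{-8(K+1)}\ \ge\ e^{-16K}.$$
Every term of (1) is nonnegative, and $P\ge P_*$ entrywise in every epoch. Averaging (1) and using (2) therefore yields
$$\sum_{\omega\text{ quiet}}P_*(\omega)\le(e^{16}/\beta)^K\,\overline J\le\gamma^{4K}(2s+Q).$$

*The other walks are negligible.* The events that $(v,j)$ is noisy are independent. Each has probability at most $(2/e)^{\beta r}$, because $\mathbb Ee^{|\xi|/2}=2$.

Let $P_1$ be the matrix of the first epoch. Let $\pi_j(v)$ be the sum of $P_1(\omega)$ over $\omega\in\Omega$ with $u_j=v$. These numbers do not depend on the noise of this level. They satisfy $\pi_j(v)\le(P_1^K)_{vv}\le1$ and $\sum_v\pi_j(v)\le s$. By Fact 2, w.o.p.,
$$\sum_{\omega\text{ not quiet}}P_*(\omega)\le\sum_{(v,j)\text{ noisy}}\pi_j(v)\le2(K+1)(2/e)^{\beta r}s+q\le\gamma^{4K}(s+Q).$$
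The last step uses $(2/e)^{\beta r}\le q^{-16\beta^3}$ and $\gamma^{-4K}\le q^{264}$. ∎

**Lemma 3.** *W.o.p., at most $s^2/q^2+Q$ pairs inside $S$ are ever covered.*

*Proof.* Fix a level, an epoch, and $j\ge1$, and condition on everything before that epoch. Let $y(v)\in[-1,1]^r$ list the values $\tanh a_{j-1}(v)$ in the $r$ runs. Its coordinates are independent, and they have mean zero by Lemma 1.

Let $\psi$ equal $0$ below $1/(2\beta)$, equal $1$ above $1/\beta$, and be linear in between. For a fixed $\sigma\in\{\pm1\}^r$, put
$$F_\sigma=\sum_{v\in S}\psi\big(\langle\sigma,y(v)\rangle/r\big).$$
Hoeffding's inequality gives $\mathbb EF_\sigma\le se^{-r/(8\beta^2)}\le sq^{-8}$. By Lemma 1, $F_\sigma$ is $Q\sqrt s$-Lipschitz in the noise of the epoch. Apply Fact 1 with $a=q+r$, and take a union bound over $\sigma$. W.o.p., $F_\sigma\le sq^{-8}+Q\sqrt s$ for all $\sigma$.

For each $u\in S$, choose $\sigma$ to list the signs of $a_j(u)$. Then at most $F_\sigma$ vertices $v\in S$ have $c_j(u,v)\ge1/\beta$. There are $(m+1)\beta K\le q^5$ choices of level, epoch, and $j$. The total count is thus at most $s^2q^{-3}+Qs^{3/2}\le s^2q^{-2}+Q$. ∎

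### 3.2 The Cores

Put $s'=s+q^3$. By Fact 1, w.o.p. every level satisfies
$$\sum_{u\in S}|\zeta_u|\le2bs'\le\lambda s'.\tag{4}$$
Let $A_{-1}$ be the graph on the pairs that are live at the end. The sanitizer ignores the weight of $A_{-1}$ inside $S$, and the next lemma justifies this.

**Lemma 4.** *If (4) holds at every level, then $\chi^TA_{-1}\chi\le4\gamma\Phi_H(S)+4\lambda s'$.*

*Proof.* Write $X_i=\chi^TA_i\chi$ and $\Phi=\Phi_H(S)$. Every edge of $A_{i-1}$ has an endpoint that was removed in Step 3 of level $i$. Charge it to the endpoint removed first. A vertex $u$ is charged weight at most $\gamma D_u+|\zeta_u|$. Also, $\sum_{u\in S}\deg_{A_i}(u)\le X_i+\Phi$. Hence
$$X_{i-1}\le2\gamma(X_i+\Phi+\lambda_is)+2\lambda s'.$$
We claim that $X_i\le4\gamma\Phi+8\lambda_is'$. For $i=m$ this holds because $X_m\le3\kappa s\le\lambda_ms$. If it holds for some $i\ge0$, then, since $\gamma\le1/20$,
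$$X_{i-1}\le2\gamma(1+4\gamma)\Phi+(18\gamma+2)\lambda_is'\le4\gamma\Phi+8\lambda_{i-1}s'.$$
The lemma is the case $i=-1$. ∎

### 3.3 A Stable Spectral Filter

Fix a level and write $C=C_i$. Matrices in this subsection are indexed by $U$, and are padded with zeros when used on $V$. Let $W$ be diagonal with $W_u=\max\{\deg_C(u),\gamma D_u\}$. Then $1\le W_u\le q^{24}$. For $z\in\mathbb R^U$, define
$$N(z)=e^{-z/2}W^{-1/2}CW^{-1/2}e^{-z/2},\qquad F(z)=\frac{\gamma^{-2K}}{K}\,\mathsf{Tr}\,N(z)^K+\frac12\|z\|^2 .$$
Expanding over closed walks shows that the trace is a nonnegative combination of exponentials of linear forms in $z$. Thus $\nabla^2F\succeq I$. Let $z$ be the unique minimizer, and put $N=N(z)$. Stationarity says that
$$z_u=\gamma^{-2K}(N^K)_{uu}.\tag{5}$$
In particular $z\ge0$, so $\|N\|\le1$ and $z_ue^{z_u}\le\gamma^{-2K}(N(0)^K)_{uu}$. Moreover, $(N(0)^K)_{uu}=((W^{-1}C)^K)_{uu}\le1$, and $W^{-1}C\le P_*/\gamma$ entrywise. Consequently,
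$$z_u\le\bar z:=2K\log(1/\gamma)=O(\log q)\qquad\text{and}\qquad z_u\le\gamma^{-3K}(P_*^K)_{uu}.\tag{6}$$

Let $\phi_0$ be the odd $C^1$ function whose derivative on $[0,\infty)$ interpolates linearly between the values $0,0,2,2,1$ at the points $0,\gamma,5\gamma/3,7\gamma/3,3\gamma$, and equals $1$ afterwards. Then $\phi_0(x)=0$ for $|x|\le\gamma$, and $\phi_0(x)=x$ for $|x|\ge3\gamma$.

Put $\rho=q^{-31}$. Since $\phi_0'$ is $(3/\gamma)$-Lipschitz, a Bernstein polynomial of degree $Q$ approximates it within $\rho$ on $[-1,1]$. Let $\phi$ be the integral of this polynomial from $0$. On $[-1,1]$ we then have
$$|\phi-\phi_0|\le\rho,\qquad|\phi'-\phi_0'|\le\rho,\qquad|x-\phi(x)|\le4\gamma(1-x)+\rho.\tag{7}$$
The filtered matrix of the level is
$$Z=Z_i=W^{1/2}\phi(N)W^{1/2}.$$

**Lemma 5.** *W.o.p., $|\chi^T(C-Z)\chi|\le4\gamma\Phi_C(S)+O(s\log q)+Q$.*

*Proof.* Put $x=\chi_{S\cap U}$ and $C_z=e^{-z/2}Ce^{-z/2}=W^{1/2}NW^{1/2}$. By (6) and Lemma 2,
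$$0\le x^T(C-C_z)x\le\sum_{u,v\in S\cap U}C_{uv}\frac{z_u+z_v}2\le3\kappa\gamma^K(3s+Q)\le s+Q .$$
By (7),
$$|x^T(C_z-Z)x|\le4\gamma\,x^T(W-C_z)x+\rho q^{24}s .$$
Every $u\in U$ survived Step 3, so $W_u-\deg_C(u)\le|\zeta_u|$. Therefore
$$x^T(W-C_z)x\le\Phi_C(S)+\sum_{u\in S}|\zeta_u|+x^T(C-C_z)x .$$
The lemma follows from these three bounds and (4). ∎

The next lemma is deterministic. In particular, it does not assume that the cover succeeded.

**Lemma 6.** *Fix the sets of live pairs and the set $U$. For close $H,H'$, the corresponding filtered matrices satisfy $\|Z-Z'\|_F\le\varepsilon q^{-4}$.*

*Proof.* Move from $H$ to $H'$ along a segment in unit time. All graphs on the segment are light. The matrix $C$ is linear in time and $W$ is piecewise linear, with $|\dot C|_1,|\dot W|_1\le10\varepsilon$. By the implicit function theorem, $z$ is continuous, and is smooth on each piece. It suffices to bound $\|\dot Z\|_F$.

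The derivative of $N$ with $z$ held fixed is
$$E=e^{-z/2}\Big[W^{-1/2}\dot CW^{-1/2}-\tfrac12\dot WW^{-1}N(0)-\tfrac12N(0)W^{-1}\dot W\Big]e^{-z/2}.$$
Since $W\succeq I$, row $u$ of $N(0)$ sums to at most $W_u$. Hence $|E|_1\le20\varepsilon$.

Next we bound $\dot z$. Let $(\mu_l,f_l)$ be orthonormal eigenpairs of $N$. By Cauchy–Schwarz, Jensen's inequality, (5), and (6),
$$(N^{K-1})_{uv}\le\max_w\sum_l|\mu_l|^{K-1}f_l(w)^2\le\max_w\big((N^K)_{ww}\big)^{1-1/K}\le\bar z\gamma^{2K-2}.$$
Differentiating $\nabla F=0$ gives
$$(\nabla^2F\,\dot z)_u=\gamma^{-2K}\sum_{j=0}^{K-1}(N^jEN^{K-1-j})_{uu}.$$
Since $N$ is entrywise nonnegative, we can bound the $\ell_1$ norm of the right side by replacing the entries of $E$ with their absolute values and taking a trace. Using $\nabla^2F\succeq I$, we get
$$\|\dot z\|\le\gamma^{-2K}K\,|E|_1\max_{u,v}(N^{K-1})_{uv}\le20K\bar z\gamma^{-2}\varepsilon .$$
Thus $\sigma:=|E|_1+\|\dot z\|=O(\varepsilon q^2\log^2q)$.

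Let $\Pi$ project onto the eigenvectors of $N$ with $|\mu_l|>\gamma$. Then
$$\|\Pi e_u\|^2\le\gamma^{-K}(N^K)_{uu}\le\bar z\gamma^K\le\rho^2 .$$
The total derivative of $N$ is $\dot N=E-(\dot zN+N\dot z)/2$, and $\Pi$ commutes with $N$. It follows that $\|\dot N\|_F\le\sigma$ and $\|\Pi\dot N\|_F\le\rho\sigma$.

The divided differences of $\phi_0$ lie in $[0,2]$, and they vanish when both arguments are in $[-\gamma,\gamma]$. Those of $\phi-\phi_0$ have absolute value at most $\rho$. The Daleckii–Krein formula gives
$$\Big\|\frac d{dt}\phi(N)\Big\|_F\le2\sqrt2\,\|\Pi\dot N\|_F+\rho\|\dot N\|_F\le4\rho\sigma .$$
Finally, $\|\phi(N)e_u\|\le2\rho$, and the derivative of $W^{1/2}$ has $|\cdot|_1$ norm at most $5\varepsilon$. By the product rule,
$$\|\dot Z\|_F\le4q^{24}\rho\sigma+20q^{12}\rho\varepsilon=O(\varepsilon q^{-5}\log^2q)\le\varepsilon q^{-4}.\qquad∎$$

### 3.4 Proof of Theorem 1

*Efficiency.* Steps 1–3 take $Qn^2$ operations. On the orthant $z\ge0$, the Hessian of the trace term of $F$ has nonnegative entries and row sums $K\gamma^{-2K}(N(z)^K)_{uu}\le Q$. Thus $I\preceq\nabla^2F\preceq QI$ there. On this orthant, the filtered matrix is a $Q$-Lipschitz function of $z$ in Frobenius norm. Projected gradient descent from $0$ therefore reaches the required accuracy in $Q\log(n/\varepsilon)$ iterations. Each gradient, as well as $\phi(N)$, needs at most $Q$ products of a dense matrix with $N(z)$. Each product costs $O(n(n+|E(H)|))$.

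*Privacy.* We may regard all vectors $a_j$ and all sets $U$ as published. They determine the live and covered pairs. We bound the cost of each release conditional on the earlier ones.

1. For fixed $y\in[-1,1]^n$, the value $(Ay)_u/D_u$ changes by at most $2\Delta_u/\lambda_i$ between close graphs. One step of a run at level $i$ thus costs $20\beta\varepsilon/\lambda_i$. A level has $\beta rK$ steps, so the total over all levels is at most $40\beta^2rK\varepsilon/\lambda=\varepsilon/5$.
2. Step 3 returns the largest set in which every vertex meets its threshold, whatever the order of removal. Fix an outcome $U$. For any set $U'$, the value $\sum_{v\in U'}A_{uv}-\gamma D_u$ changes by at most $2\Delta_u$. Given thresholds that produce $U$ on $H$, lower $\zeta_u$ by $2\Delta_u$ for $u\in U$, and raise it by $2\Delta_u$ otherwise. On $H'$, the same removals are then valid and the process stops at $U$. This fixed translation has $\ell_1$ length at most $20\varepsilon$, so it costs $20\varepsilon/b$. The total is $\varepsilon/5$.
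3. The degrees and the covered weights have joint $\ell_1$-sensitivity at most $15\varepsilon$. They cost $\varepsilon/5$.
4. By Lemma 6, the computed $\sum_iZ_i$ has $\ell_2$-sensitivity at most $3(m+1)\varepsilon q^{-4}\le\varepsilon q^{-3/2}$, including numerical error. Releasing it with the noise $\Xi$ costs $(\varepsilon/5,\delta/4)$.

*Utility.* Let $H_{\rm cov}$ be the covered part of $H$. Since $H=H_{\rm cov}+\sum_iC_i+A_{-1}$,
$$\Phi_H(S)=\sum_{u\in S}\deg_H(u)-\chi^TH_{\rm cov}\chi-\sum_i\chi^TC_i\chi-\chi^TA_{-1}\chi .$$
The following bounds hold w.o.p. By Fact 1, the degree noise contributes $O(q\sqrt s)\le s+Q$. By Fact 1 and Lemma 3, the noise on covered pairs contributes $O(q\sqrt{s^2/q^2+Q})=O(s)+Q$. The variable $\chi^T\Xi\chi\sim\mathcal N(0,s^2/q)$ has absolute value at most $2s$. Numerical error contributes at most $s$.

The cores are edge-disjoint, so Lemma 5 bounds their total error by $4\gamma\Phi_H(S)+O(s\log^2q)+Q$. Lemma 4 bounds the last term by $4\gamma\Phi_H(S)+4\lambda s+Q$. Adding these bounds proves the theorem. ∎

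## 4 Sanitizer for Arbitrary Graphs

### 4.1 Reducing the Degree

Let $L$ be the Laplacian of $\varepsilon G$, and define
$$R=\kappa(L+\kappa I)^{-1},\qquad B=L(L+\kappa I)^{-1/2}.$$
Consider the *stopped walk* on $\varepsilon G$. At a vertex $v$, it stops with probability $\kappa/(\kappa+\deg_{\varepsilon G}(v))$. Otherwise it follows an edge chosen in proportion to its weight. The Neumann series for $R$ shows that $R_{uv}$ is the probability that the walk from $u$ stops at $v$. Thus $R$ is symmetric and stochastic.

Define the graph $G^\flat$ by $G^\flat_{uv}=\kappa R_{uv}$ for $u\ne v$. Its degrees are at most $\kappa$, and its Laplacian is $\kappa(I-R)=L-B^2$. Hence
$$\varepsilon\,\Phi_G(S)=\Phi_{G^\flat}(S)+\chi^TB^2\chi,\tag{8}$$
and both terms on the right are nonnegative.

**Lemma 7.** *For neighboring $G,G'$, we have $\mathrm{dist}(G^\flat,G'^\flat)\le2\varepsilon$ and $\|B-B'\|_F\le2\varepsilon/\sqrt\kappa$.*

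*Proof.* We have $|L-L'|_1\le4\varepsilon$ and $\|L-L'\|_F\le2\varepsilon$. The resolvent identity gives $\kappa(R'-R)=R(L-L')R'$. Multiplication by a doubly stochastic matrix does not increase $|\cdot|_1$. Since this norm counts each pair twice, the first bound follows. The second holds because $x/\sqrt{x+\kappa}$ is $\kappa^{-1/2}$-Lipschitz on $[0,\infty)$. ∎

---

**Input.** A graph $G$ and parameters $\varepsilon,\delta,\eta,\nu$. Put $\theta=\varepsilon/(q+\log n)$ and $p=q^3$.

1. Start with $H=0$. From each vertex $u$, launch $\mathrm{Poisson}(\kappa/(2\theta))$ independent stopped walks. For each walk that stops at $v\ne u$, add $\theta$ to the weight of $\{u,v\}$. If the resulting graph is not light, reset $H=0$.
2. Compute $\tilde L_H$ by Figure 1.
3. Draw independent $v_1,\dots,v_p\sim\mathcal N(0,B^2)$, each computed to Euclidean error $\varepsilon q^{-3}$. Let $y_j$ be $v_j$ plus independent $\mathcal N(0,I)$ noise.

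**Output.** $\tilde L=\varepsilon^{-1}\big(\tilde L_H+\frac1p\sum_jy_jy_j^T\big)$. The answer to $S$ is $\chi_S^T\tilde L\chi_S$.

**Fig. 2.** Sanitizer for Arbitrary Graphs

---

**Theorem 2.** *Let $0<\varepsilon\le1$ and $0<\eta,\delta,\nu\le1/2$, and let $q$ be as in Section 2.4. On graphs with arbitrary nonnegative weights, the sanitizer in Figure 2 is $(\varepsilon,\delta)$-DP and gives an $(\eta,\tau,\nu)$-approximation with*
$$\tau=O\!\left(\frac{\eta^{-16}\,s\log^2q+q^{O(1)}}{\varepsilon}\right).$$
*For weights in $[0,1]$, its expected running time is $n^2(q\varepsilon^{-1}\log n)^{O(1)}$. For arbitrary weights, $O(n^3)$ further operations suffice. A query takes $O(s^2)$ time.*

*Proof. Efficiency.* A stopped walk from $u$ visits $v$ an expected $R_{uv}(1+\deg_{\varepsilon G}(v)/\kappa)$ times. For weights in $[0,1]$, Step 1 therefore simulates at most $(n\kappa+n^2)/\theta$ steps in expectation. Each step takes $O(\log n)$ time after $O(n^2)$ preprocessing. The graph $H$ has at most $3\kappa n/\theta$ edges, so Theorem 1 gives the required bound for Step 2.

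For Step 3, sample $g\sim\mathcal N(0,L+\kappa I)$ using one Gaussian per edge and one per vertex. Then $L(L+\kappa I)^{-1}g\sim\mathcal N(0,B^2)$. A symmetric diagonally dominant system can be solved to relative accuracy $\alpha$ in expected time $n^2\log^{O(1)}n\cdot\log(1/\alpha)$ [18]. We solve until the residual, which can be checked, has norm at most $\varepsilon q^{-3}$. This suffices because $\|L(L+\kappa I)^{-1}\|\le1$.

For arbitrary weights, we invert $L+\kappa I$ instead, and sample the endpoints of the walks from the rows of $R$.

*Privacy.* Before the possible reset, the variables $H_{uv}/\theta$ for $u<v$ are independent Poisson variables with means $G^\flat_{uv}/\theta$. Apply Fact 2 with $\alpha=1$ and $a=q+\log n$. W.o.p., all degrees are at most $2\kappa+\varepsilon$, so there is no reset.

For neighboring inputs, couple the two Poisson variables of each pair so that the larger is the smaller plus an independent Poisson variable. Then $\mathrm{dist}(H,H')/\theta$ is Poisson, with mean at most $2\varepsilon/\theta$ by Lemma 7. W.o.p., the distance is at most $4\varepsilon+\theta q\le5\varepsilon$. Thus $H,H'$ are close w.o.p., and Theorem 1 applies.

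In Step 3, couple the exact vectors as the columns of $B\Gamma$ and $B'\Gamma$, for one standard Gaussian matrix $\Gamma$. By Lemma 7 and Fact 3, these matrices are w.o.p. within $4\varepsilon q^{-3/2}$ in Frobenius norm. The computed matrices are then within $6\varepsilon q^{-3/2}\le\varepsilon/q$. Releasing the $y_j$ therefore costs $(\varepsilon/5,\delta/4)$. Including the failure of both couplings, the total cost is at most $(\varepsilon,\delta)$.

*Utility.* By Fact 2, w.o.p.,
$$|\Phi_H(S)-\Phi_{G^\flat}(S)|\le\gamma\Phi_{G^\flat}(S)+1/\gamma .$$
Since $\gamma+8\gamma(1+\gamma)\le\eta$, Theorem 1 gives, w.o.p.,
$$|\chi^T\tilde L_H\chi-\Phi_{G^\flat}(S)|\le\eta\,\Phi_{G^\flat}(S)+O(\eta^{-16}s\log^2q)+Q .$$
With exact $v_j$, the value $\sum_j\langle y_j,\chi\rangle^2$ is $\chi^TB^2\chi+s$ times a chi-squared variable with $p$ degrees of freedom. Also $\gamma^2p/8\ge q$. Numerical error changes the root mean square of the $\langle y_j,\chi\rangle$ by at most $q^{-3}\sqrt s$. Fact 3 now gives, w.o.p.,
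$$\Big|\frac1p\sum_j\langle y_j,\chi\rangle^2-\chi^TB^2\chi\Big|\le2\gamma\,\chi^TB^2\chi+3s .$$
Add the last two bounds, apply (8), and divide by $\varepsilon$. ∎

### 4.2 Answering $(S,T)$-cut Queries

For disjoint $S,T$, Upadhyay [19] uses the identity $2\Phi_G(S,T)=\Phi_G(S)+\Phi_G(T)-\Phi_G(S\cup T)$. We apply it to three answers, and note that $\Phi_G(S\cup T)\le\Phi_G(S)+\Phi_G(T)$.

**Corollary 1.** *For fixed disjoint $S,T$, the release of Figure 2 estimates $\Phi_G(S,T)$ within $\eta(\Phi_G(S)+\Phi_G(T))+3\tau/2$ with probability at least $1-3\nu$. Here $\tau$ is the bound of Theorem 2 for $s=|S|+|T|$.*

### 4.3 Comparison With Other Algorithms

Table 1 compares the bounds for fixed $\eta$, for $k$ queries of size $s$, and for constant success probability. The earlier bounds are shown as their authors state them. Dependence on $\delta$ is suppressed for [3, 19], and $\delta$ is inverse polynomial for [10, 16]. Our running time assumes weights in $[0,1]$, fixed $\varepsilon$, and $\log(k/\delta)=n^{o(1)}$.

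| Method | $\varepsilon\tau$ | Curator's Run Time |
|---|---|---|
| Randomized response [14] | $O(\sqrt{sn\log k})$ | $O(n^2)$ |
| BBDS [3] | $s\cdot\tilde O(\sqrt{\log k})$ | Polynomial |
| Upadhyay [19] | $O(s\sqrt{\log k})$ | $n^{2+o(1)}$ |
| Eliáš et al. [10], all cuts | $O(n\log^7n)$ | Polynomial |
| Liu and Meng [16], all cuts | $O(n\log n)$ | Polynomial |
| Theorem 2 | $O(s(\log\log(k/\delta))^2+\log^{O(1)}(k/\delta))$ | $n^{2+o(1)}$ expected |

**Table 1.** Sanitizers that do not know the queries.

Suppose that $k\ge n$ and that $\delta$ is inverse polynomial. Then Theorem 2 asymptotically improves on every other error bound in the table when $s$ exceeds a fixed power of $\log k$ and $\log\log k=o(\sqrt{\log n})$.

## 5 Lower Bounds

In this section $0<\varepsilon\le1$, $\eta\le1/2$, and $s\le n$. The sanitizer is $(\varepsilon,\delta)$-DP on weighted graphs, and a single value $\tau$ applies to all sets of size at most $s$. We may assume that $\tau>0$. Both proofs use the following instance.

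Let $h=\lfloor s/2\rfloor$ and $w=24\tau/h$. Fix distinct vertices $u_1,\dots,u_h,v_1,\dots,v_h$. For a uniformly random function $f:[h]\to[h]$, let $G_f$ consist of the edges $\{u_i,v_{f(i)}\}$, each of weight $w$. Let $Y$ be the release on $G_f$. For $x,y\in\{\pm1\}^h$, put
$$S(x,y)=\{v_j:x_j=1\}\cup\{u_i:y_i=1\}.$$
Its cut value is $w\cdot|\{i:y_i\ne x_{f(i)}\}|$.

Changing one value of $f$ moves the graph by distance at most $2w$. Let $Y'$ be the release after such a change, and put $\Lambda=e^{\varepsilon(2w+1)}$. For any fixed pair of such graphs, group privacy gives
$$\Pr[Y\in O]\le\Lambda\big(\Pr[Y'\in O]+\delta/\varepsilon\big).\tag{9}$$

**Theorem 3.** *Let $\delta\le\varepsilon/s$. Suppose that any $k$ fixed queries of size at most $s$ are all answered within $\eta\Phi_G+\tau$ with probability at least $9/10$. If $t=\min\{\log k,s\}$ exceeds an absolute constant, then $\tau=\Omega(s\log t/\varepsilon)$. In particular, this applies to an $(\eta,\tau,\nu)$-approximation with $k=\lfloor1/(10\nu)\rfloor$.*

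*Proof.* Let $x$ be uniform and independent of $(f,Y)$. Let $\mu_1$ be the law of $(Y,x,y)$ when $y_i=x_{f(i)}$. Let $\mu_0$ be its law when $y$ is uniform and independent of everything else. We bound $\mathrm{KL}(\mu_1\|\mu_0)$ from both sides.

Let $p_i\in\mathbb R^h$ be the posterior distribution of $f(i)$ given $Y$ and the other values $f_{-i}$. A sample from $p_i$ equals $f(i)$ with probability $\mathbb E\|p_i\|^2$. The same guessing rule succeeds with probability $1/h$ if the release is produced after $f(i)$ is independently resampled. So (9) gives $\mathbb E\|p_i\|^2\le2\Lambda/h$.

Under $\mu_1$, the pair $(x,f_{-i})$ determines $y_1,\dots,y_{i-1}$. Given $(Y,x,f_{-i})$, the sign $y_i$ has mean $\langle p_i,x\rangle$. A sign with mean $a$ has entropy at least $\log2-a^2$. By the chain rule, and because $x$ is independent of $p_i$,
$$\mathrm{KL}(\mu_1\|\mu_0)\le\sum_i\big(\log2-\mathsf H(y_i\mid Y,x,f_{-i})\big)\le\sum_i\mathbb E\langle p_i,x\rangle^2=\sum_i\mathbb E\|p_i\|^2\le2\Lambda .$$

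Let $\mathcal E$ be the event that the answer to $S(x,y)$ is at most $\tau$. Under $\mu_1$ the cut value is zero, so $\mu_1(\mathcal E)\ge0.9$. Under $\mu_0$ the cut value is at least $wh/4=6\tau$, except with probability $e^{-h/8}$. An accurate answer to such a cut is at least $2\tau$.

Put $k'=\min\{k,\lfloor e^{h/8}/10\rfloor\}$ and $\pi(Y)=\mu_0(\mathcal E\mid Y)$. If we draw $k'$ independent uniform queries $S(x,y)$, all answers exceed $\tau$ with probability at least $0.8$. Thus $\mathbb E(1-\pi(Y))^{k'}\ge0.8$, and so
$$\Pr[\pi(Y)\le3/k']\ge0.8-e^{-3}\ge0.75 .$$
The event $\mathcal E\cap\{\pi(Y)\le3/k'\}$ therefore has probability at least $1/2$ under $\mu_1$, and at most $3/k'$ under $\mu_0$. By data processing,
$$2\Lambda\ge\mathrm{KL}(\mu_1\|\mu_0)\ge\tfrac12\log(k'/3)-\log2=\Omega(t).$$
Hence $\varepsilon(2w+1)\ge\log t-O(1)$. The theorem follows from $\tau=wh/24$. ∎

**Theorem 4.** *Let $\delta\le\varepsilon/s^2$, and let $s$ exceed an absolute constant. Suppose that the sanitizer publishes a nonnegative graph on $V$ whose cuts give an $(\eta,\tau,1/100)$-approximation on sets of size at most $s$. Then $\tau=\Omega(s\log s/\varepsilon)$.*

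*Proof.* Write $S_x^\pm=S(x,\pm x\circ f)$. By Markov's inequality, with probability at least $0.8$ the graph $Y$ is accurate on $S_x^+$ for nine tenths of the $x$, and likewise on $S_x^-$. Fix such $f$ and $Y$.

Partition $V$ into the $h$ stars of $G_f$ centered at the $v_j$, and one further part containing all other vertices. Let $X$ be the weight of $Y$ between different parts. Then $\Phi_Y(S_x^+)$ lies in $[0,X]$ and has mean $X/2$ over $x$. It is therefore at least $X/4$ for a third of the $x$. The true cut value is zero, so $X\le4\tau$.

The true cut value of $S_x^-$ is $wh=24\tau$, so $\Phi_Y(S_x^-)\ge11\tau$ for some $x$. Within a part, this cut separates only the endpoints of edges of $G_f$. Those edges thus carry weight at least $7\tau$ in $Y$.

Now draw a pair $\{u_I,v_J\}$ in proportion to its weight in $Y$, choosing arbitrarily if all these weights vanish. We have shown that $\Pr[J=f(I)]\ge0.8\cdot7/11>1/2$. On the other hand, resampling $f(i)$ and applying (9) gives
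$$\Pr[I=i,\ J=f(i)]\le\Lambda\big(\Pr[I=i]/h+\delta/\varepsilon\big).$$
Summing over $i$ yields $1/2\le2\Lambda/h$. Hence $\varepsilon(2w+1)\ge\log(h/4)$, which proves the theorem. ∎

## 6 Open Problems

Our bounds leave a gap between $\log\log k$ and its square. The square comes from using $O_\eta(\log q)$ independent runs, each of length $O(\log q)$. We do not know whether a cover can be found at the privacy cost of a single run.

A second question concerns small sets. It would be interesting to replace the term $q^{O(1)}$ by $O(\log(1/\nu))$, and to remove the dependence on $\delta$. The cover and the cores already satisfy pure privacy. The parameter $\delta$ enters only through the two Gaussian releases and the couplings of Section 4.
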